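# When Flow Matching Aligns Its Own Divergence: Per-Dimension Likelihood Bounds for Deterministic Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic diffusion sampler inherits a likelihood guarantee from its training loss, but a deterministic flow does not. Huang et al. therefore add a divergence loss, which bounds the total variation (TV) error, and ask for an efficient way to control the Kullback–Leibler (KL) divergence. We prove that networks with a bounded receptive field need no additional loss, provided that each output is bounded and analytic in a strip around its own input coordinate. For every bounded data distribution, the KL error per dimension is at most the excess flow matching loss per dimension raised to the power $1-o(1)$. The squared TV error is at most the excess loss times a polynomial in the receptive field, the data range and a logarithm. Neither bound involves a Jacobian error or the network's Lipschitz constant in the other coordinates. The analyticity condition costs no accuracy: every vector field is dominated, for all bounded data simultaneously, by a *coordinatewise Bayes* field that satisfies it. Without locality, we determine the worst-case TV error of these fields up to an absolute constant, and we show that the per-dimension bound fails.

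## 1 Introduction

Flow matching (FM) learns a vector field $v_t$ by regression and generates samples by solving $\dot x=v_t(x)$ [1, 2]. Up to an additive constant, its training loss is

$$\mathcal L_{\rm FM}=\int_0^1\mathbb E_{p_t}\|v_t-u_t\|^2\,dt,$$

where $u_t$ generates a path $p_t$ from noise to data. If the same network drives a stochastic sampler, Girsanov's theorem bounds the KL error by a time-weighted version of this loss [3]. No such bound holds for the law $\hat p_1$ of the deterministic flow [4].

Huang et al. [5] locate the obstruction in the divergence. They prove that ${\rm TV}(p_1,\hat p_1)\le\frac12\mathcal L_{\rm DM}$, where

$$\mathcal L_{\rm DM}=\int_0^1\mathbb E_{p_t}\big|\nabla\cdot(v_t-u_t)+(v_t-u_t)\cdot\nabla\log p_t\big|\,dt,$$

and they add a conditional version of $\mathcal L_{\rm DM}$ to the objective. They leave efficient control of the KL divergence open.

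The dimension $d$ is a second difficulty. Likelihood is reported in bits per dimension, and one expects a trained network to make a small error in each coordinate. Its total loss then grows with $d$, and a TV bound becomes empty. Girsanov's bound stays informative because it can be divided by $d$. We seek a bound of this kind for deterministic flows.

### 1.1 Our Contribution

- **A per-dimension likelihood bound from the FM loss alone.** Let $J$ be the loss in Girsanov's bound. For fields with receptive field $k$ that are analytic in the diagonal variable, we prove
$${\rm KL}(p_1\|\hat p_1)\le J\exp\Big(C\sqrt{\log(e+d/J)}\Big),$$
with $C$ independent of $d$. We also prove a TV bound that is polynomial in $k$ and depends on $d$ only through $\log(e+d/J)$ (Theorem 3.3). The data need only be bounded.

- **A parametrization that meets the hypothesis at no loss.** Every field can be replaced, without access to data, by a coordinatewise Bayes field with the same receptive fields and no larger loss (Theorem 4.1). Its divergence has a closed form.

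- **The exact price of dropping locality.** For coordinatewise Bayes fields with normalized loss $\mathcal E$ and arbitrary data, the worst-case TV error has order $\min\{1,\sqrt{d\mathcal E\log(e+d/\mathcal E)}\}$ (Theorems 4.3 and 5.1). The KL error can be of order $d$ while the total loss tends to zero (Theorem 5.2).

### 1.2 Some Additional Related Works

Let $\varepsilon$ denote the root mean square score error. The TV bound of Li et al. [6] contains $\sqrt d\,\varepsilon$ and $d$ times a Jacobian error. Huang, Huang and Lin [7] obtain $d^{3/4}\varepsilon^{1/2}$ from two bounded derivatives, and approach $\sqrt d\,\varepsilon$ with more. The KL bounds of Lu et al. [4] and Su et al. [8] require higher-order errors or derivative bounds. Cont [9] discusses why regularity must be imposed on the architecture. These results allow nonlocal networks, and [6, 7] also treat discretization. To our knowledge, no earlier bound for the deterministic flow is both nearly linear in the squared loss and uniform in dimension under hypotheses comparable to ours.

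Several ingredients come from earlier work. Comparing a flow with a prescribed path through its residual appears in [10, 7, 5]. Our surrogate path normalizes a penalized form of the diffusion evidence lower bound [3, 11], and we use it in Yau's relative entropy method [12]. Local denoisers are studied in [13, 14].

The parametrization in Section 4 is the Bayesian blind-spot denoiser of Laine et al. [15]. Chen and Duvenaud [16] used similar architectures to compute divergences cheaply. Theorem 4.1 applies Wald's complete class principle [17] one coordinate at a time. Ghosh et al. [18, Theorem 12], following [19], show that close posterior means have close posterior variances up to logarithms; see also [20]. Proposition 4.2 is an $L^1$ inequality of this type, for arbitrary priors and with the sharp logarithm.

### 1.3 Organization

Section 2 fixes the setting. Section 3 treats local fields, Section 4 treats coordinatewise Bayes fields, and Section 5 gives lower bounds. Proofs are in the appendix.

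## 2 Flow Matching

Let $\gamma$ be the standard Gaussian density. Let $Y\in\mathbb R^d$ have a finite second moment, and let $Z\sim\gamma$ be independent of $Y$. We use the path

$$X_t=tY+Z\sim p_t,\qquad u_t(x)=\mathbb E[Y\mid X_t=x],\qquad 0\le t\le1 .$$

It satisfies $p_0=\gamma$, $\partial_tp_t+\nabla\cdot(p_tu_t)=0$ and $\nabla\log p_t=tu_t-x$. Define

$$\mathcal E(v)=\int_0^1\mathbb E_{p_t}\|v_t-u_t\|^2dt,\qquad \mathcal J(v)=\int_0^1t\,\mathbb E_{p_t}\|v_t-u_t\|^2dt\le\mathcal E(v).$$

Girsanov's bound for the stochastic sampler is ${\rm KL}\le\mathcal J(v)$.

This path is a rescaling of the optimal transport path $\tau x_1+\sigma_\tau Z$ of [1], where $\sigma_\tau=1-(1-\sigma_{\min})\tau$. Divide by $\sigma_\tau$ and put $t=\sigma_{\min}\tau/\sigma_\tau$ and $Y=x_1/\sigma_{\min}$. Then $\mathcal E=\mathcal L_{\rm FM}/\sigma_{\min}$, while TV, KL and $\mathcal L_{\rm DM}$ are unchanged.

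Unless stated otherwise, $v$ and $\nabla_xv$ are continuous on $[0,1]\times\mathbb R^d$ and $v$ grows at most linearly. These qualitative assumptions give a flow of diffeomorphisms $\phi_t$. We write $\hat p_t=(\phi_t)_\#\gamma$.

We use the squared Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that ${\rm TV}^2\le H^2\le{\rm KL}$. The letters $C,c$ denote positive absolute constants, and $x_{-i}$ is $x$ without its $i$th coordinate.

## 3 Error Analysis for Local Vector Fields

We impose two conditions on the network.

- The field $v$ is **$k$-local** if $v_{t,i}$ depends only on $x_{S_i}$, where $i\in S_i$, $|S_i|\le k$, and each index lies in at most $k$ of the sets $S_i$. Convolutional networks are the main example.
- The field $v$ is **diagonally $R$-analytic** if, for all $t>0$, $i$ and $x_{-i}$, the map $x_i\mapsto v_{t,i}(x)$ extends holomorphically to $|{\rm Im}\,x_i|<1/R$ with modulus at most $2R$.

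The off-diagonal derivatives of $v$ may be arbitrarily large.

### 3.1 PDE for a Surrogate Probability Path

For a density $q$ and a field $f$, write

$$\mathcal A_qf=\nabla\cdot f+f\cdot\nabla\log q,\qquad \nabla^*f=x\cdot f-\nabla\cdot f.$$

Let $q_t$ be positive probability densities with $q_0=\gamma$, continuous in $(t,x)$ and $C^1$ for $t>0$. Their *residual* is

$$r_t=\partial_t\log q_t+\mathcal A_{q_t}v_t .$$

**Lemma 3.1.**

(a) ${\rm TV}(q_1,\hat p_1)\le\frac12\int_0^1\|r_t\|_{L^1(q_t)}dt$.

(b) If $r=r'+r''$, then
$$H^2(q_1,\hat p_1)\le9\Big(\int_0^1\|r'_t\|_{L^2(q_t)}dt\Big)^2+6\int_0^1\|r''_t\|_{L^1(q_t)}dt .$$

(c) Let $\mu_t=(\phi_t\circ\phi_1^{-1})_\#p_1$ and $D(t)={\rm KL}(\mu_t\|q_t)$. If $D(1)<\infty$ and $r$ grows at most linearly in $x$, uniformly in $t$, then
$$D(t)=D(1)+\int_t^1\mathbb E_{\mu_s}r_s\,ds,\qquad D(0)={\rm KL}(p_1\|\hat p_1).$$

For $q=p$, part (a) is the bound of [5]. That residual is a sum of $d$ terms, each containing the true score. The true score is nonlocal, so locality of the network does not make these terms orthogonal. We therefore replace $p_t$ by a path built from local quantities.

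Let $T_\theta F(x)=\mathbb EF(\theta x+\sqrt{1-\theta^2}Z)$ be the Mehler operator.

**Proposition 3.2.** Let $a_t$ be a field and $G_t\ge0$ a function. Assume that $a$, $\nabla^*a$, $G$ and all their $x$-derivatives are continuous and bounded. Define

$$W_t=\int_0^tT_{s/t}\big[2\nabla^*a_s-s\|a_s\|^2-sG_s\big]ds,\qquad q_t\propto\gamma e^{W_t},$$

and put $b_t=\nabla W_t/t$ and $Q_t=\|a_t-b_t\|^2+G_t$. Then

$${\rm KL}(p_1\|q_1)+\int_0^1t\,\mathbb E_{q_t}Q_t\,dt=\int_0^1t\,\mathbb E_{p_t}\big[\|a_t-u_t\|^2+G_t\big]dt,\tag{1}$$

and the residual of $q$ is

$$r_t=\mathcal A_{q_t}(v_t-2a_t+b_t)-t\,(Q_t-\mathbb E_{q_t}Q_t).\tag{2}$$

Identity (1) shows that $q_1$ is close to the data, and it converts accuracy under $p_t$ into accuracy under $q_t$. If $a$ is local and $G$ is a sum of local terms, then $q_t$ is a Markov random field, whatever the data distribution is.

### 3.2 Error Bounds for Probability Paths

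**Theorem 3.3.** Let $R\ge1$, and let $Y$ have any distribution on $[-R,R]^d$. Let $v$ be $k$-local and diagonally $R$-analytic. Suppose $\mathcal J(v)\le J$ with $J>0$, and put $\ell=\log(e+d/J)$. Then

$${\rm TV}(p_1,\hat p_1)^2\le H^2(p_1,\hat p_1)\le(2kR\ell)^C\,J,\tag{3}$$

$${\rm KL}(p_1\|\hat p_1)\le J\exp\big((2kR)^C\sqrt\ell\,\big).\tag{4}$$

For fixed $k$ and $R$, inequality (4) gives

$$\frac1d\,{\rm KL}(p_1\|\hat p_1)\le\Big(\frac Jd\Big)^{1-o(1)}\qquad\text{as }J/d\to0,\text{ uniformly in }d .$$

Thus the deterministic flow obeys Girsanov's bound up to a subpolynomial factor, even when the total loss is proportional to $d$. The loss $\mathcal J$ includes any approximation error caused by the finite receptive field.

**Remark 3.4.** Some diagonal condition is necessary. For $Y=0$, $d=1$ and $v=\sin(nx)/n$, the loss tends to zero. However, $\theta=nx$ solves $\dot\theta=\sin\theta$, so the test function $\cos(nx)$ keeps $\hat p_1$ and $p_1$ apart.

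The factor multiplying $J$ in (4) also cannot be bounded. For $Y=0$ and $v_{t,i}=s/(t+s)$ with $s>0$, we have $\mathcal J\le ds^2\log(1+1/s)$ and ${\rm KL}=\frac d2s^2\log^2(1+1/s)$.

## 4 Coordinatewise Bayes Flow Matching

### 4.1 A Parametrization That Loses Nothing

For a probability measure $\nu$ on $\mathbb R$, let

$$m_{t,\nu}(\xi)=\frac{\int y\,e^{t\xi y-t^2y^2/2}\,\nu(dy)}{\int e^{t\xi y-t^2y^2/2}\,\nu(dy)}$$

be its one-dimensional FM field. We call $v$ **coordinatewise Bayes** if, for $t>0$,

$$v_{t,i}(x)=m_{t,\nu}(x_i)\qquad\text{for some prior }\nu=\nu_i(t,x_{-i}).$$

The network predicts a prior for each coordinate from the other coordinates, and Bayes' rule supplies the dependence on $x_i$. The true field has this form, with $\nu_i$ the law of $Y_i$ given $X_{t,-i}$.

The divergence $\nabla\cdot v_t$ equals $t$ times the sum of the $d$ posterior variances, so it requires no differentiation of the network. If the priors are supported on $[-R,R]$, then $v$ is diagonally $R$-analytic; see (8) below.

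**Theorem 4.1.** Let $v$ be any measurable field and let $R\ge1$. There is a measurable coordinatewise Bayes field $v'$, with priors on $[-R,R]$ and the same sets $S_i$ as $v$, such that

$$\mathcal E(v')\le\mathcal E(v),\qquad\mathcal J(v')\le\mathcal J(v)$$

for every data distribution on $[-R,R]^d$ simultaneously. For any $\varepsilon>0$, the field $v'$ can be taken smooth if $\varepsilon$ is added to the right sides.

Consequently, any measurable $k$-local field with loss at most $J$ determines a flow that satisfies (3) and (4) with $2J$ in place of $J$.

### 4.2 Bounding the Divergence Loss Without Locality

For coordinatewise Bayes fields, the FM loss controls $\mathcal L_{\rm DM}$ itself. This follows from a Bernstein inequality.

**Proposition 4.2.** Let $f$ and $g$ be convolutions of $N(0,1)$ with arbitrary probability measures on $\mathbb R$. Put $w=(\log g/f)'$ and $\varepsilon^2=\int fw^2$. For every $\ell\ge1$,

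$$\int|(fw)'|\le C\big(\sqrt\ell\,\varepsilon+e^{-\ell}\big).$$

**Theorem 4.3.** Let $v$ be coordinatewise Bayes, with $\mathcal E(v)\le\delta$ and $\delta>0$. With no boundedness or locality assumption,

$$2\,{\rm TV}(p_1,\hat p_1)\le\mathcal L_{\rm DM}\le C\sqrt{d\,\delta\log(e+d/\delta)} .$$

## 5 Lower Bounds

Theorem 4.3 is sharp in every dimension, including its logarithm.

**Theorem 5.1.** Let $Y\sim\gamma$. For all $d\ge1$ and $\delta>0$, some coordinatewise Bayes field has $\mathcal E(v)\le\delta$ and

$${\rm TV}(p_1,\hat p_1)\ge c\min\Big\{1,\sqrt{d\,\delta\log(e+d/\delta)}\Big\}.$$

Without locality, the failure can affect a constant fraction of the coordinates.

**Theorem 5.2.** Let $Y=0$. For all large $d$, some coordinatewise Bayes field with priors on $[-1,1]$ has $\nabla\cdot v=\nabla\cdot u=0$ and

$$\mathcal E(v)\le C\frac{\log^2d}{d},\qquad{\rm TV}(p_1,\hat p_1)\ge c,\qquad{\rm KL}(p_1\|\hat p_1)\ge c\,d .$$

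Taking $k=d$ shows that neither bound in Theorem 3.3 can be independent of $k$. The example also shows that an exactly matched divergence and a vanishing FM loss do not control bits per dimension for general networks.

## 6 Concluding Remarks

The need for a divergence loss depends on the architecture. Coordinatewise Bayes outputs let the FM loss control the divergence loss, and locality then gives a likelihood bound per dimension.

Our results concern the continuous-time flow, and we do not claim that the conversion in Theorem 4.1 is cheap. Since $R$ scales as $1/\sigma_{\min}$, the constant in (3) is polynomial in $k/\sigma_{\min}$, while the constant in (4) is exponential in such a polynomial. We have not determined the optimal dependence on $k$ and $R$, or whether $e^{C\sqrt\ell}$ can be replaced by a power of $\ell$.

# Appendix

## A Missing Proofs

### A.1 Proof of Lemma 3.1

Put $\tilde q_t=(q_t\circ\phi_t)\det\nabla\phi_t$. Liouville's formula gives $\partial_t\tilde q_t=\tilde q_t\,(r_t\circ\phi_t)$, with $\tilde q_0=\gamma$. The pair $(\tilde q_1,\gamma)$ has the same TV and Hellinger distances as $(q_1,\hat p_1)$. Integrating in $t$ and $x$ proves (a).

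For (b), let $\xi_t=(\tilde q_t-\gamma)/(\tilde q_t+\gamma)$ and $\Delta_t=\int\xi_t^2(\tilde q_t+\gamma)$. Then $H^2(\tilde q_t,\gamma)\le\Delta_t\le2$. The derivative of the integrand with respect to $\tilde q_t$ has modulus at most $3|\xi_t|\le3$. By Cauchy–Schwarz, $\Delta=\sup_t\Delta_t$ satisfies

$$\Delta\le3\sqrt\Delta\int_0^1\|r'_t\|_{L^2(q_t)}dt+3\int_0^1\|r''_t\|_{L^1(q_t)}dt,$$

which gives (b).

Along a trajectory $x_t$ of $v$, we have $\frac d{dt}\log(\mu_t/q_t)(x_t)=-r_t(x_t)$. Integrate in time and average over $x_1\sim p_1$. The formula for $D(0)$ is the invariance of KL under $\phi_1$. ∎

### A.2 Proof of Proposition 3.2

Since $\theta\,\partial_\theta T_\theta=\nabla^*\nabla T_\theta$, we have

$$\partial_tW=\nabla^*(2a-b)-t\|a\|^2-tG.\tag{5}$$

Integration by parts gives $\mathbb E_{q_t}\nabla^*f=t\,\mathbb E_{q_t}[b\cdot f]$ and $\mathbb E_{p_t}\nabla^*f=t\,\mathbb E_{p_t}[u\cdot f]$. With $\mathcal Z_t=\int\gamma e^{W_t}$, it follows that

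$$\begin{aligned}
\tfrac d{dt}\log\mathcal Z_t&=\mathbb E_{q_t}\partial_tW=-t\,\mathbb E_{q_t}Q,\\
\tfrac d{dt}\mathbb E_{p_t}W&=\mathbb E_{p_t}[\partial_tW+t\,u\cdot b]=t\,\mathbb E_{p_t}\big[\|u\|^2-\|a-u\|^2-G\big],\\
\tfrac d{dt}{\rm KL}(p_t\|\gamma)&=\mathbb E_{p_t}[u\cdot\nabla\log(p_t/\gamma)]=t\,\mathbb E_{p_t}\|u\|^2 .
\end{aligned}$$

Now ${\rm KL}(p_t\|q_t)={\rm KL}(p_t\|\gamma)-\mathbb E_{p_t}W_t+\log\mathcal Z_t$, and all three terms vanish at $t=0$. This proves (1).

Substituting $\nabla^*f=-\mathcal A_{q_t}f+t\,b\cdot f$ in (5) gives $\partial_tW=-\mathcal A_{q_t}(2a-b)-tQ$. Subtracting $\frac d{dt}\log\mathcal Z_t$ and adding $\mathcal A_{q_t}v$ proves (2). ∎

### A.3 A Local Bernstein Inequality

**Lemma A.1.** Let $\Phi$ be holomorphic near the disc $|z|\le\rho$. For $n>0$ and $B=2n/\rho$,

$$|\Phi'(0)|\le\frac1\pi\int_{-\rho}^{\rho}|\Phi(s)|\,e^{-ns^2/\rho^2}\min\{B^2,4s^{-2}\}\,ds+\frac{3e^{-n}}\rho\max_{|z|=\rho}|\Phi|.$$

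*Proof.* Cauchy's formula gives

$$2\pi\mathrm i\,\Phi'(0)=\oint_{|z|=\rho}\Phi(z)e^{-nz^2/\rho^2}z^{-2}dz.$$

On the upper semicircle, insert

$$1=(1-e^{\mathrm iBz})^2+(2e^{\mathrm iBz}-e^{2\mathrm iBz}).$$

On the lower semicircle, insert the same identity with $-B$. The first term cancels the pole, so its integral can be moved to the diameter. There, $|1-e^{\pm\mathrm iBs}|^2/s^2\le\min\{B^2,4s^{-2}\}$. On the circle, the second term has modulus at most $3e^{-B|{\rm Im}z|}$, while $|e^{-nz^2/\rho^2}|\le e^{-n+B|{\rm Im}z|}$. ∎

### A.4 Proof of Theorem 3.3

We write $\kappa$ for any quantity bounded by $(2kR)^C$, and $K$ for any quantity bounded by $(2kR\ell)^C$. Both may change from line to line. We repeatedly use $de^{-\ell}\le J$, and we often omit time indices.

Two standard facts are needed. First,

$$\|\partial_jT_\theta F\|_\infty\le\frac{\theta}{\sqrt{1-\theta^2}}\|F\|_\infty,\qquad\int_0^1\frac{\theta\,d\theta}{\sqrt{1-\theta^2}}=1.\tag{6}$$

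Second, let $\pi=\gamma e^V$ be a probability density with $|\partial_jV|\le L$ for all $j$. By monotonicity of likelihood ratios, each coordinate lies stochastically between $N(-L,1)$ and $N(L,1)$. Hence

$$\pi(|x_j|>L+s)\le2e^{-s^2/2}.\tag{7}$$

**Step 1: an analytic local field.** Let $m_i=\mathbb E[Y_i\mid X_{t,S_i}=x_{S_i}]$. This is the projection of $u_i$ onto functions of $x_{S_i}$ in $L^2(p_t)$. Therefore

$$\mathbb E_{p_t}\|v-u\|^2=\mathbb E_{p_t}\|v-m\|^2+\mathbb E_{p_t}\|m-u\|^2 .$$

Let $\Omega(\rho)=\{z\in\mathbb C^d:\|{\rm Im}\,z\|_1<\rho\}$. On $\Omega(1/R)$, the function $m_i$ has the holomorphic extension

$$m_i(x+\mathrm i\xi)=\frac{\mathbb E[Y_ie^{\mathrm it\xi_{S_i}\cdot Y_{S_i}}\mid x_{S_i}]}{\mathbb E[e^{\mathrm it\xi_{S_i}\cdot Y_{S_i}}\mid x_{S_i}]}.\tag{8}$$

The denominator has real part at least $\cos1>\frac12$, so $|m_i|\le2R$ there.

Put $A=R+2\sqrt\ell$, let $\chi$ be the convolution of $\mathbf 1_{[-A,A]}$ with $N(0,1)$, and set $a_i=\chi(x_i)m_i$. Since $\mathbb E_{p_t}[1-\chi(x_i)]\le2e^{-\ell}$,

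$$\int_0^1t\,\mathbb E_{p_t}\big[\|a-u\|^2+\|v-a\|^2\big]dt\le\kappa J.\tag{9}$$

For $|{\rm Im}\,z|\le1$ we have $|\chi(z)|\le C$ and $|z\chi(z)|\le CA$. By Cauchy's estimates, the function

$$\Gamma_i=2(x_ia_i-\partial_ia_i)-ta_i^2$$

is bounded by $CRA$ on $\Omega(1/(2R))$. On $\mathbb R^d$, its first and second partial derivatives are bounded by $CR^2A$ and $CR^3A$.

**Step 2: the surrogate path.** Let $F_i=(v_i-a_i)^2\le9R^2$. For a large absolute constant $C_1$, define

$$L=C_1kR^2A,\qquad\eta=\frac1{kL(L+3\sqrt\ell)},\qquad G_i=T_{\sqrt{1-\eta^2}}\,F_i.$$

Then $L\le\kappa\sqrt\ell$ and $1/\eta\le\kappa\ell$. The Gaussian kernel shows that $G_i$ is entire and bounded by $CR^2$ on $\Omega(\eta)$.

Apply Proposition 3.2 with this $a$ and with $G=\sum_iG_i$. The potential is $W=\sum_iW_i$, where

$$W_{i,t}=\int_0^tT_{s/t}[\Gamma_{i,s}-sG_{i,s}]\,ds$$

depends only on $x_{S_i}$ and is bounded by $CtRA$ on $\Omega(\eta)$.

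Apply (6) to $G_i$, and then to $\partial_jG_i$, which is bounded by $9R^2/\eta$. On $\mathbb R^d$ this gives

$$|b_j|\le k(CR^2A+9R^2)\le L,\qquad|\partial_jb_j|\le k(CR^3A+9R^2/\eta)\le\kappa\ell.\tag{10}$$

The first estimate does not involve $\eta$, and it fixes $C_1$. Thus (7) applies to both $p_t$ and $q_t$.

**Step 3: transfer of the loss.** For $\pi=\gamma e^V\in\{p_t,q_t\}$, we claim that

$$\mathbb E_\pi G_i\le e\,\mathbb E_\pi F_i+\kappa e^{-\ell},\qquad\mathbb E_\pi F_i\le e\,\mathbb E_\pi G_i+\kappa e^{-\ell}.\tag{11}$$

Draw $x\sim\gamma$. Obtain $x'$ by replacing $x_j$ with $\sqrt{1-\eta^2}\,x_j+\eta Z_j$ for $j\in S_i$. The pair $(x,x')$ is exchangeable, and

$$\mathbb E_\pi G_i=\mathbb E[e^{V(x)}F_i(x')],\qquad\mathbb E_\pi F_i=\mathbb E[e^{V(x')}F_i(x')].$$

On the symmetric event $\|x-x'\|_1\le1/L$, the two weights differ by a factor of at most $e$. This event holds if $|x_j|\le L+\sqrt{2\ell}$ and $|Z_j|\le\sqrt{2\ell}$ for all $j\in S_i$. By (7) and exchangeability, its complement has mass at most $4ke^{-\ell}$ under either weight. This proves (11).

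By (9) and the first inequality in (11), the right side of (1) is at most $\kappa J$. Put $w=(v-a)+(b-a)$. Identity (1) and the second inequality in (11) now give

$${\rm KL}(p_1\|q_1)+\int_0^1t\,\mathbb E_{q_t}\big[Q+\|w\|^2\big]dt\le\kappa J.\tag{12}$$

**Step 4: the residual.** By (2),

$$r=\sum_ir_i-t(Q-\mathbb E_{q_t}Q),\qquad r_i=\partial_iw_i+w_i(tb_i-x_i).$$

Join two indices by an edge if some $S_l$ contains both. Let $B_i$ be the closed neighborhood of $i$, so $|B_i|\le k^2$. The term $r_i$ depends only on $x_{B_i}$. Integration by parts gives $\mathbb E_{q_t}[r_i\mid x_{-i}]=0$. Since $|\partial_iv_i|\le2R^2$ by Cauchy's estimate, (10) gives

$$|r_i|\le\kappa(\ell+\sqrt\ell\,|x_i|).\tag{13}$$

As a function of $x_i$, $w_i$ is holomorphic and bounded by $K$ on $|{\rm Im}\,x_i|<\eta/2$. Lemma A.1 with $\rho=\eta/4$ and $n=\ell$ yields

$$|\partial_iw_i(x)|^2\le K\Big(\int_{-\rho}^\rho w_i(x+se_i)^2\,ds+e^{-\ell}\Big).$$

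If $|x_i|\le L+\sqrt{2\ell}$ and $|s|\le\rho$, then $q_t(x)\le e\,q_t(x+se_i)$. Integrate over this region, and use (7) and (13) on its complement. The result is $\mathbb E_{q_t}r_i^2\le K(\mathbb E_{q_t}w_i^2+e^{-\ell})$. By (12),

$$\int_0^1t\sum_i\mathbb E_{q_t}r_i^2\,dt\le KJ.\tag{14}$$

**Step 5: the Hellinger bound.** If $i\notin B_j$, then $r_j$ does not depend on $x_i$, so $\mathbb E_{q_t}r_ir_j=0$. Hence

$$\mathbb E_{q_t}\Big(\sum_ir_i\Big)^2\le k^2\sum_i\mathbb E_{q_t}r_i^2.$$

Put $t_0=e^{-\ell}$ and $r'=\mathbf 1_{t\ge t_0}\sum_ir_i$. Cauchy–Schwarz in time and (14) give

$$\Big(\int_0^1\|r'_t\|_{L^2(q_t)}dt\Big)^2\le\ell k^2KJ.$$

For $r''=r-r'$, estimates (12) and (13) give $\int_0^1\|r''_t\|_{L^1(q_t)}dt\le Kdt_0+\kappa J\le KJ$. Lemma 3.1(b) shows that $H^2(q_1,\hat p_1)\le KJ$. Also $H^2(p_1,q_1)\le\kappa J$ by (12). The triangle inequality proves (3).

**Step 6: the KL bound.** Balls of radius three in the graph have at most $k^6$ points. By greedy coloring, the indices split into at most $k^6$ classes whose members are at mutual distance at least four.

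Fix a class $I$. No set $S_l$ meets two of the blocks $B_i$, $i\in I$. Under $q_t$, these blocks are therefore independent given the coordinates outside their union, and each $r_i$ has conditional mean zero.

At most $k^3$ terms $W_l$ involve $B_i$, and each is bounded by $CRA$. So the conditional density of $x_{B_i}$ is within a factor $e^{\kappa\sqrt\ell}$ of the Gaussian density. It is then within such a factor of its own marginal density. Using $e^z\le1+z+z^2e^{|z|}$, we get, for $0<\lambda\le\ell^{-1/2}$,

$$\log\mathbb E_{q_t}e^{\lambda\sum_{i\in I}r_i}\le\lambda^2e^{\kappa\sqrt\ell}\sum_{i\in I}\mathbb E_{q_t}\big[r_i^2e^{\lambda|r_i|}\big]\le\lambda^2e^{\kappa\sqrt\ell}\sum_{i\in I}\big(\mathbb E_{q_t}r_i^2+e^{-\ell}\big).$$

For the last step, (13) gives $\lambda|r_i|\le\kappa(\sqrt\ell+|x_i|)$. We split at $|x_i|=L+2\sqrt\ell$ and apply Cauchy–Schwarz and (7) to the tail.

Apply the entropy inequality $\mathbb E_\mu f\le{\rm KL}(\mu\|q)+\log\mathbb E_qe^f$ to each class. Since $Q\ge0$, in the notation of Lemma 3.1(c) we obtain

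$$\mathbb E_{\mu_t}r_t\le\frac{k^6}\lambda D(t)+\lambda e^{\kappa\sqrt\ell}\sum_i\big(\mathbb E_{q_t}r_i^2+e^{-\ell}\big)+t\,\mathbb E_{q_t}Q .$$

Choose $\lambda=\lambda_t=\min\{\ell^{-1/2},t\ell\}$, so that $\int_{t_0}^1dt/\lambda_t\le\sqrt\ell+1$. Lemma 3.1(c), estimates (12) and (14), and Grönwall's inequality give

$$D(t_0)\le Ke^{\kappa\sqrt\ell}J .$$

Finally, $|v_i|\le2R$ implies $\mathbb E_{\mu_t}|x_i|\le3R+1$. By (12) and (13), $D(0)\le D(t_0)+Kdt_0+\kappa J$. Since $K\le e^{\kappa\sqrt\ell}$, this proves (4). ∎

### A.5 Proof of Theorem 4.1

Clipping each $v_i$ to $[-R,R]$ does not increase either loss, so assume this has been done. Fix $t>0$, $i$ and $x_{-i}$, and let $\theta(\xi)=v_{t,i}(\xi,x_{-i})$. Write $\mathcal R(\theta,y)=\mathbb E(\theta(ty+Z_i)-y)^2$. For a prior $\nu$ on $[-R,R]$, put

$$\Psi(\nu)=\int\big[\mathcal R(\theta,y)-\mathcal R(m_{t,\nu},y)\big]\nu(dy).$$

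We have $\Psi\ge0$ because $m_{t,\nu}$ minimizes the risk averaged over $\nu$. By dominated convergence, $\Psi$ is continuous on the weakly compact set of priors. Let $\nu$ minimize it.

For $y\in[-R,R]$ and $\nu_s=(1-s)\nu+s\delta_y$, optimality of $m_{t,\nu}$ under $\nu$ gives

$$\Psi(\nu)\le\Psi(\nu_s)\le(1-s)\Psi(\nu)+s\big[\mathcal R(\theta,y)-\mathcal R(m_{t,\nu_s},y)\big].$$

The bracket is therefore nonnegative. Letting $s\downarrow0$ yields

$$\mathcal R(m_{t,\nu},y)\le\mathcal R(\theta,y)\qquad\text{for every }y\in[-R,R].$$

The objective is measurable in $(t,x_{S_i\setminus\{i\}})$ and continuous in $\nu$. By the measurable maximum theorem, the minimizer can be chosen measurably in these variables. This defines $v'$.

Given $Y=y$, the coordinates of $X_t$ are independent. Integrating over $x_{-i}$ and summing over $i$ gives

$$\mathbb E\|v'_t(ty+Z)-y\|^2\le\mathbb E\|v_t(ty+Z)-y\|^2.$$

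Average over $y$ and subtract $\mathbb E\|u_t(X_t)-Y\|^2$ from both sides. Integration in time gives both claims.

For smoothness, extend the priors by $\delta_0$ to $t\notin(0,1]$ and mollify them in $(t,x_{S_i\setminus\{i\}})$. The resulting fields are smooth, coordinatewise Bayes, and bounded by $R$ in each coordinate. At the common Lebesgue points of all moments, the mollified priors converge weakly. Hence the fields converge to $v'$ almost everywhere. The densities $\gamma(x-ty)$ have an integrable envelope over $t\in[0,1]$ and $y\in[-R,R]^d$. The time-integrated risks therefore converge uniformly in $y$. ∎

### A.6 Proof of Proposition 4.2

Assume $\varepsilon<\infty$. Let $X\sim f$, let $Z$ be its Gaussian summand, and put $h=\sqrt f\,|w|$. With $\mathcal M$ the Hardy–Littlewood maximal operator, define

$$\alpha(x)^2=1+4\log\mathbb E[e^{Z^2/4}\mid X=x],\qquad\omega=\frac{\mathcal Mh}{\sqrt f},\qquad\omega_0^2=\frac{e^{-|\cdot|}*h^2}{f}.$$

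Then $\alpha\ge1$ and $|w|\le\omega$. Moreover $\mathbb E_f\alpha^4\le C$, $\mathbb E_f\omega^2\le C\varepsilon^2$ and $\mathbb E_f\omega_0^2=2\varepsilon^2$.

Let $r=(fw)'/f$. We will prove the pointwise bound

$$r_-\le C\big(\alpha\sqrt\ell\,\omega+\alpha^2\omega_0+\alpha^2e^{-\ell}\big).\tag{15}$$

This suffices. Since $fw\in L^1$, it tends to zero along some sequences going to $\pm\infty$. Thus $\int f|r|=2\int fr_-$, and Cauchy–Schwarz finishes the proof.

Fix $x$ and put

$$M(z)=e^{z^2/2}\frac{f(x+z)}{f(x)}=\mathbb E[e^{-zZ}\mid X=x].$$

Define $\hat M$ from $g$ in the same way. Both are entire Laplace transforms of probability measures. On the real line, $\psi=\log M$ and $\hat\psi=\log\hat M$ are convex, and $\hat\psi'(s)-\psi'(s)=w(x+s)$.

The inequality $-sZ\le Z^2/4+s^2$ gives $\psi(s)\le s^2+\alpha^2/4$. Together with convexity and $\psi(0)=0$, this yields

$$-\alpha|s|\le\psi(s)\le\alpha|s|+s^2,\qquad|\psi'(0)|\le\alpha,\qquad|\psi'(s)|\le3\alpha+4|s|.\tag{16}$$

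Also $w'(x)\ge-\psi''(0)\ge-\alpha^2$, by Jensen's inequality. Hence $r_-\le\alpha^2+\alpha|w|$. This proves (15) when $\omega_0>e^{-6}$.

Otherwise, put $n=\min\{\ell,\frac16\log(1/\omega_0)\}\ge1$ and $\rho=\sqrt n/\alpha$. By (16),

$$e^{-|s|}f(x+s)/f(x)\ge e^{-11n}\qquad(|s|\le3\rho).$$

Since $\omega_0^2\le e^{-12n}$, every subinterval of $[-3\rho,3\rho]$ of length $1/\alpha$ contains a point where $|w(x+s)|\le\alpha$. For $0\le s\le2\rho$, choose such a point in $[s,s+1/\alpha]$. Monotonicity of $\hat\psi'$ then gives $\hat\psi'(s)\le8\alpha+4s$. With the symmetric argument for negative $s$, we obtain

$$|\hat\psi'(0)|\le8\alpha,\qquad\hat\psi(s)\le8\alpha|s|+2s^2\quad(|s|\le2\rho).$$

It follows that $|M|\le e^{6n}$ and $|\hat M|\le e^{24n}$ on the disc $|z|\le2\rho$. By Cauchy's estimates, $\Phi=\hat M'M-M'\hat M$ is bounded by $2e^{30n}/\rho$ on $|z|=\rho$. For real $|s|\le\rho$,

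$$|\Phi(s)|=M(s)\hat M(s)|w(x+s)|\le e^{10\alpha|s|+4s^2}\frac{h(x+s)}{\sqrt{f(x)}}.$$

Apply Lemma A.1 with $36n$ in place of $n$, so that $B=72\alpha\sqrt n$. The factor $e^{-36\alpha^2s^2}$ absorbs the exponential above. The kernel $\min\{B^2,4s^{-2}\}$ is even, nonincreasing in $|s|$, and has integral $8B$. Therefore

$$|\Phi'(0)|\le C\alpha\sqrt n\,\omega+6\alpha^2e^{-6n}.$$

Finally, $r(x)=\Phi'(0)-w(x)\hat\psi'(0)$ and $e^{-6n}\le\omega_0+e^{-\ell}$. This proves (15). ∎

### A.7 Proof of Theorem 4.3

Fix $t>0$, $i$ and $x_{-i}$. The conditional density $f=p_t(\cdot\mid x_{-i})$ is a Gaussian mixture with $f'/f=tu_i-x_i$. The model's prior gives a Gaussian mixture $g$ with $g'/g=tv_i-x_i$.

Put $\ell=\log(e+d/\delta)$, and apply Proposition 4.2 with parameter $\ell+\log(1/t)$. Divide by $t$, average over $x_{-i}$ and sum over $i$:

$$\mathbb E_{p_t}|\mathcal A_{p_t}(v-u)|\le C\sqrt{d\,(\ell+\log(1/t))\,\mathbb E_{p_t}\|v-u\|^2}+Cde^{-\ell}.$$

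Integrate in $t$, using Cauchy–Schwarz and $de^{-\ell}\le\sqrt{d\delta}$. This bounds $\mathcal L_{\rm DM}$. The TV bound is Lemma 3.1(a) with $q=p$. ∎

### A.8 Proof of Theorem 5.1

By monotonicity, we may assume $\delta\le e^{-4}d$. Put

$$\omega^2=\tfrac14\log(d/\delta)\ge1,\qquad\beta=\frac{\sqrt{\delta/d}}{4\omega}\le e^{-2\omega^2},\qquad\beta_t=\beta(2t-1)_+ .$$

Let $c_t=\sqrt{1+t^2}$ and $\Theta=\frac{\omega}{c_t}\sum_jx_j$. Here $u_t=tx/c_t^2$. Define

$$v_t=u_t+t^{-1}\nabla\log(1+\beta_t\cos\Theta).$$

For $t\le\frac12$ this is $u_t$. For $t>\frac12$ it is coordinatewise Bayes, with prior

$$\nu_i(dy)\propto\Big[1+\beta_te^{\omega^2/(2t^2)}\cos\Big(\frac{\omega c_t}{t}y+\frac\omega{c_t}\sum_{j\ne i}x_j\Big)\Big]\gamma(dy).$$

Indeed, the bracket is nonnegative, and its mean under the Gaussian posterior $N(tx_i/c_t^2,c_t^{-2})$ is $1+\beta_t\cos\Theta$. Since $|v_i-u_i|\le4\beta\omega$, we have $\mathcal E(v)\le\delta$.

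Along the flow,

$$\frac d{dt}\cos\Theta=\frac{\beta_t\omega^2d\,\sin^2\Theta}{tc_t^2(1+\beta_t\cos\Theta)}\ge\frac{\beta_t\omega^2d}{3}\sin^2\Theta .$$

So $\cos\Theta$ never decreases, and ${\rm artanh}(\cos\Theta)$ increases by at least $\beta\omega^2d/12$. Initially $\Theta\sim N(0,\omega^2d)$, so $|\cos\Theta|\le\frac12$ with probability at least $c$. Under $p_1$, the variable $\Theta$ has this same Gaussian law. Testing with $\cos\Theta$ gives

$${\rm TV}(p_1,\hat p_1)\ge c\min\{1,\beta\omega^2d\}=c\min\{1,\omega\sqrt{d\delta}/4\}.\qquad∎$$

### A.9 Proof of Theorem 5.2

Here $p_t=\gamma$ and $u=0$. Suppose $|v_i|\le1$ and $v_i$ does not depend on $x_i$. Then $v$ is coordinatewise Bayes with point-mass priors, and it is divergence-free. Writing $\Psi=\phi_1^{-1}$, we have

$${\rm KL}(p_1\|\hat p_1)=\tfrac12\mathbb E_\gamma\big[\|\Psi(x)\|^2-\|x\|^2\big],\qquad{\rm TV}(p_1,\hat p_1)={\rm TV}(\Psi_\#\gamma,\gamma).$$

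We construct $\Psi$ by running two autonomous fields in turn, each for time $\frac14$. To obtain $v$, multiply them by tent functions of height one on $[0,\frac12]$ and $[\frac12,1]$, and reverse time.

Let $n=\lfloor d/3\rfloor$ and $A=20\log n$. Split the coordinates into two blocks of size $n$ and a third block containing the rest.

*First field.* In each of the first two blocks, put $\Theta=\sum_jx_j$ and

$$\dot x_j=-\frac An\sin(\Theta-x_j),\qquad\zeta=\frac1n\sum_je^{\mathrm i(\Theta-x_j)},\qquad\varphi=\arg\zeta .$$

Then $\dot\Theta=-A\,{\rm Im}\,\zeta$ and $|\dot\zeta-\mathrm i\dot\Theta\zeta|\le A/n$.

Suppose that initially $|\zeta|\ge\frac12$ and $|\varphi|\le\frac\pi2$. For large $n$, we have $|\zeta|\ge\frac13$ throughout, and

$$\frac d{dt}|\varphi|\le-\frac A5|\varphi|+\frac{3A}n .$$

Hence $|\varphi|\le17/n$ at time $\frac14$.

Under $\gamma$, write the block as $x^\perp+\Theta\mathbf 1/n$, where $\Theta\sim N(0,n)$ is independent of $x^\perp$. Then

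$$\zeta=e^{\mathrm i(1-1/n)\Theta}\,\frac1n\sum_je^{-\mathrm ix_j^\perp}.$$

The conditional density of $\varphi$ therefore tends uniformly to $1/(2\pi)$. By the law of large numbers, $|\zeta|\to e^{-1/2}$ in probability. So the initial condition above has probability at least $\frac13$ for large $n$, whereas $\gamma(|\varphi|\le18/n)\le C/n$.

*Second field.* Take a smooth $\chi:\mathbb C\to[0,1]$, supported in $\{|\varphi|\le18/n\}$, that equals one when $\frac13\le|\zeta|\le1$ and $|\varphi|\le17/n$. Freeze the first two blocks. Move every coordinate of the third block with velocity $\chi(\zeta^{(1)})\chi(\zeta^{(2)})$.

The loss is evaluated under $\gamma$, so

$$\mathcal E(v)\le2A^2/n+Cd/n^2\le C\log^2d/d .$$

The third block is shifted by $\tau\mathbf 1$, where $\tau$ is independent of that block and equals $\frac14$ with probability at least $\frac19$. This adds at least $n/144$ to $\mathbb E\|x\|^2$. Each of the other two blocks moves by at most $A/(4\sqrt n)$, so together they subtract at most $A$. Thus ${\rm KL}\ge n/288-A/2$.

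Finally, the event that the mean of the third block exceeds $\frac18$ shows that ${\rm TV}\ge\frac19-o(1)$. ∎
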